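# Fixed Versus Random Assignment in Multilevel Splitting: Particle Thresholds for the Variance Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the estimation of a reach probability by multilevel splitting with $m$ levels and $N$ particles. Ma and Blom (2022) state that, for every $N$, the variance does not decrease along the sequence fixed assignment splitting, residual multinomial splitting, multinomial splitting, multinomial resampling. We show that this statement is false without further conditions, and we replace it by threshold results. Let $p$ be the smallest conditional level probability. If $N\ge 8m/p$, then fixed assignment splitting and residual multinomial splitting have no larger variance than multinomial resampling, with an explicit gain and without any mixing or independence assumption. For fixed assignment the order $m/p$ is optimal: if $p\le1/8$ and $m\ge24$, there is a diffusion for which it is worse than multinomial resampling whenever $2\le N\le m/(12p)$. If the level probabilities before the last are at most $1/2$, the complete ordering holds beyond a threshold that depends only on the level probabilities.

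**Keywords** Multilevel splitting · Fixed assignment · Interacting particles · Reach probability · Non-asymptotic variance

## 1 Introduction

Safety verification often requires the probability that a stochastic process enters an unsafe set before a given time. When this probability is too small for plain Monte Carlo simulation, multilevel splitting writes it as a product of conditional probabilities of reaching nested sets (Glasserman et al. 1999; L'Ecuyer et al. 2009). The Interacting Particle System (IPS) of Cérou et al. (2006) estimates each factor by the fraction of $N$ particles that reach the next set.

After each level, the $S$ successful particles are copied to restore a population of size $N$. Four rules are common. Multinomial resampling (MR) makes $N$ draws with replacement. Multinomial splitting (MS) keeps each successful particle and makes $N-S$ such draws. Residual multinomial splitting (RMS) gives each successful particle $\lfloor N/S\rfloor$ copies and draws the remainder with replacement. Fixed assignment splitting (FAS) draws this remainder without replacement.

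Garvels (2000) compared FAS with MR under an independence assumption between levels. For particle filters, Douc et al. (2005) compare the conditional variances of one resampling step, and Chopin (2004), Gerber et al. (2019) and Webber (2019) study variances as $N\to\infty$ in a fixed model. For finite $N$, Cérou et al. (2011) give an exact expansion of the second moment under MR.

The closest work is Ma and Blom (2022). They compute and order the conditional variances of the four rules over one level. Their Theorem 4 then asserts, for the variance of the final estimator,

$$V_{FAS}\le V_{RMS}\le V_{MS}\le V_{MR}.\tag{1}$$

The induction in their proof controls the effect of a splitting step on the next factor of the estimator, but not on the later factors. Section 5 shows that (1) can fail already with three levels and two particles.

The objective of this paper is to determine how many particles make the comparison valid. The main result is that $N\ge8m/p$ suffices for FAS and RMS to dominate MR for every process, and that for FAS this is optimal up to an absolute factor. The regime includes processes whose estimator variance is exponentially large in $m$, so it cannot be reached through asymptotic variances. We also prove that FAS dominates all three random assignment rules beyond a threshold depending only on the level probabilities, provided those before the last are less than 1. If they are at most $1/2$, all of (1) holds beyond such a threshold.

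The proofs use the expansion of Cérou et al. (2011), a Lindeberg-type replacement of one splitting step at a time, and size-biasing as in Lyons et al. (1995). The main new ingredient is an entropy bound for the possible adverse effect of removing resampling noise (Proposition 4).

Section 2 describes the IPS. Section 3 characterizes its variance, with proofs in Appendix A. Section 4 compares the four rules. Section 5 gives examples, and Section 6 concludes.

## 2 IPS Estimation of a Reach Probability

### 2.1 Levels and Level Kernels

Let $\{x_t\}$ be a pathwise continuous strong Markov process in $\mathbb R^n$. Let $D_m\subset\dots\subset D_1$ be closed sets with hitting times $\tau_k$, where $m\ge2$ and $\tau_0=0$. We estimate

$$\gamma=P(\tau_m<T)=\prod_{k=1}^m\gamma_k>0,\qquad \gamma_k=P(\tau_k<T\mid\tau_{k-1}<T).$$

Put $p=\min_k\gamma_k$ and $\xi_k=(\tau_k,x_{\tau_k})$. Let $\pi_k$ be the law of $\xi_k$ given $\tau_k<T$, and define

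$$Q_kf(x)=\gamma_k^{-1}\,\mathbb E\{f(\xi_k)1_{\{\tau_k<T\}}\mid\xi_{k-1}=x\}.$$

Then $\pi_{k-1}Q_k=\pi_k$. Our positive results use only this structure, so they hold for any killed Markov chain. All test functions are bounded and measurable.

Write $Q_{j,l}=Q_{j+1}\cdots Q_l$, with $Q_{j,j}$ the identity, and set

$$\varphi_{j,l}=Q_{j,l}1,\qquad h_k=\varphi_{k,m},\qquad \sigma_k^2=\pi_k(h_k^2)-1,\qquad\sigma^2=\sum_{k=1}^{m-1}\sigma_k^2 .$$

We have $\pi_j(\varphi_{j,l})=1$, $\varphi_{j,l}\le1/\gamma$ and $\sigma_m=0$. The number $\sigma_k$ measures how much the chance of final success depends on the entrance state at level $k$.

### 2.2 The Algorithm and the Splitting Rules

The IPS starts with $N\ge2$ independent draws from $\pi_0$. In cycle $k$ the particles move independently, and $S_k$ of them reach $D_k$ in time, at states $\tilde\xi_k^1,\dots,\tilde\xi_k^{S_k}$. The splitting rule then makes $K_k^i$ copies of $\tilde\xi_k^i$, with $\sum_iK_k^i=N$. The estimator is $\bar\gamma=\prod_k\bar\gamma_k$, where $\bar\gamma_k=S_k/N$. It is zero if some $S_k=0$.

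Let $\mathcal F_k$ be the history just before splitting at level $k$. Define $W_0=1$, $\mu_0=\pi_0$ and

$$W_k=\prod_{j\le k}\frac{\bar\gamma_j}{\gamma_j},\qquad \mu_k=\frac{W_{k-1}}{N\gamma_k}\sum_{i=1}^{S_k}\delta_{\tilde\xi_k^i},$$

so that $\mu_k(1)=W_k$. For a rule $A$, let $V_A=\operatorname{Var}\{\bar\gamma\}/\gamma^2=\operatorname{Var}\{W_m\}$.

Given $S_k=S\ge2$, the copy numbers are exchangeable. Put
$$\theta(S)=\frac{S^2\operatorname{Var}\{K_k^1\}}{(S-1)N^2}.$$
Let $r=N\bmod S$, and let $\{x\}$ denote the fractional part of $x$. The binomial and Bernoulli variances give the following values.

| Rule $A$ | $N\theta(S)$ | $\kappa_A(s)$ |
|---|---|---|
| MR | $1$ | $1$ |
| MS | $(N-S)/N$ | $1-s$ |
| RMS | $r/N$ | $s\{1/s\}$ |
| FAS | $r(S-r)/((S-1)N)$ | $s\{1/s\}(1-\{1/s\})$ |

For $S=1$ the value of $\theta$ is immaterial; we use the table, with $\theta(1)=0$ for FAS. The last column satisfies $|N\theta(S)-\kappa_A(S/N)|\le1/(2N)$.

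We shall need

$$N\theta_{RMS}\le\tfrac12,\qquad N\theta_{FAS}\le\tfrac13,\qquad N\theta_{FAS}\le\tfrac15\ \text{ if }N\ge10.\tag{2}$$

To see this, put $v=S-r\ge1$, so that $N\ge v+2r$. This gives the first bound. The second follows from $3rv\le(v+r-1)(v+2r)$. For the third, $rv/(S-1)\le2$ if $S\le7$. If $S\ge8$, then $(S-1)N\ge\frac78(v+r)(v+2r)\ge\frac78(3+2\sqrt2)rv\ge5rv$.

Finally, set

$$a=\frac1N,\quad b_k=\frac1{N\gamma_k},\quad b=\frac1{Np},\quad\theta_0=a,\quad\theta_k=\theta(S_k),\quad V_*=\prod_{k=1}^m(1-a+b_k)-1 .$$

If $\sigma=0$, then $Q_{k+1}1=h_k=1$ holds $\pi_k$-a.e. for $1\le k<m$. Each $S_k$ is then conditionally binomial with parameters $N$ and $\gamma_k$ until extinction, and all four variances equal $V_*$.

## 3 Variance Characterizations

### 3.1 A Single Cycle

For a finite measure $\mu$, let $C_\mu(f,g)=\mu(1)\mu(fg)-\mu(f)\mu(g)$. For a function $F$ of two states, let $F^\Delta(x)=F(x,x)$ and

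$$T_kF(x,y)=(1-a)\,Q_k^{\otimes2}F(x,y)+b_k\,Q_k(F^\Delta)(y).$$

The following proposition is the test-function form of Propositions 2–5 of Ma and Blom (2022).

**Proposition 1:** *Write $\mu=\mu_{k-1}$, $W=W_{k-1}$, $Q=Q_k$ and $\hat F=Q^{\otimes2}F$. Given $\mathcal F_{k-1}$, the mean of $\mu_k(f)$ is $\mu(Qf)$, and*

$$\operatorname{Cov}\{\mu_k(f),\mu_k(g)\mid\mathcal F_{k-1}\}=b_kW\mu Q(fg)-aW\mu(Qf\,Qg)+\theta_{k-1}C_\mu(Qf,Qg),\tag{3}$$

$$\mathbb E\{\mu_k^{\otimes2}(F)\mid\mathcal F_{k-1}\}=\mu^{\otimes2}(T_kF)-(a-\theta_{k-1})\big[W\mu(\hat F^\Delta)-\mu^{\otimes2}(\hat F)\big].\tag{4}$$

In particular $\bar\gamma$ is unbiased, and

$$\operatorname{Var}\{\mu_k(f)\mid\mathcal F_{k-1}\}\le b\,W\mu Q(f^2).\tag{5}$$

### 3.2 All Cycles

Intervals $(k,l]$ of levels are sets of integers. For $I\subset(k,l]$, put

$$w_{k,l}(I)=(1-a)^{l-k-|I|}\prod_{j\in I}b_j,\qquad w=w_{0,m}.$$

For $I\subset(k,m]$ we define two functions at level $k$. Set $f_k^\emptyset=g_k^\emptyset=h_k$. If $j=\min I$, set

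$$f_k^I=\varphi_{k,j-1},\qquad g_k^I=Q_{k,j}\big(f_j^{I\setminus\{j\}}g_j^{I\setminus\{j\}}\big).$$

Let $t(I)=\pi_0(g_0^I)$, so that $t(\emptyset)=1$, and let

$$\Lambda_k^I(x,y)=\tfrac12\big(f_k^I(x)-f_k^I(y)\big)\big(g_k^I(x)-g_k^I(y)\big).$$

Then $\mu^{\otimes2}(\Lambda_k^I)=C_\mu(f_k^I,g_k^I)$. For $k\ge1$ the definitions give

$$c_k^I:=\pi_k^{\otimes2}(\Lambda_k^I)=t(\{k\}\cup I)-t(I).\tag{6}$$

Note that $c_k^\emptyset=\sigma_k^2$, and that $c_k^I=0$ if $k+1\in I$.

**Proposition 2:** *We have $1+V_{MR}=\sum_{I\subset(0,m]}w(I)t(I)$. For each of the four rules,*

$$V_{MR}-V_A=\sum_{k=1}^{m-1}\ \sum_{I\subset(k+1,m]}w_{k+1,m}(I)\ \mathbb E_A\big\{(a-\theta_k)\,\mu_k^{\otimes2}(\Lambda_k^I)\big\}.\tag{7}$$

The first identity is the expansion of Cérou et al. (2011). In (7), the terms with $I=\emptyset$ are nonnegative. The others can have either sign.

### 3.3 Bounds for Pairs of Particles

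Let $\nu_k^\emptyset=\pi_k^{\otimes2}$. For nonempty $I'=\{j_1<\dots<j_n\}\subset(0,k]$, with $j=j_n$, put

$$Y_{I'}=\prod_{i<n}\varphi_{j_i,\,j_{i+1}-1}(x_{j_i}),$$

$$\nu_k^{I'}(F)=\int\pi_0(dx_0)Q_1(x_0,dx_1)\cdots Q_j(x_{j-1},dx_j)\ Y_{I'}\ Q_{j,k}^{\otimes2}F(x_j,x_j).$$

These measures are symmetric. Unrolling the definition of $g$ shows that

$$\nu_k^{I'}(f_k^I\otimes g_k^I)=t(I'\cup I)\qquad\text{for }I\subset(k,m].\tag{8}$$

**Proposition 3:** *For each of the four rules, $k\ge1$ and $F\ge0$,*

$$(1-a)^k\pi_k^{\otimes2}(F)\ \le\ \mathbb E\{\mu_k^{\otimes2}(F)\}\ \le\ (1-a)^{-k}\sum_{I'\subset(0,k]}w_{0,k}(I')\,\nu_k^{I'}(F).$$

Write $x_\pm=\max(\pm x,0)$, and define

$$e(I)=t(I)-1+\sum_{j\in I,\ j\ge2}\sigma_{j-1}^2 .$$

**Proposition 4:** *For $1\le k\le m$, $I'\subset(0,k]$ and $I\subset(k,m]$,*

$$\nu_k^{I'}\big((\Lambda_k^I)_-\big)\le e(I'\cup I).$$

*In particular, $e$ is nonnegative.*

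### 3.4 The Leading Term

The last characterization is needed only for Theorem 3. Put

$$B=\max_{1\le j\le l\le m}\ \sup_x\varphi_{j,l}(x)\in[1,1/\gamma],\qquad u=\frac{B^3m}{Np}.$$

Below, $C$ denotes an absolute constant whose value may change.

**Proposition 5:** *Let $u\le1/16$ and $A\in\{MS,RMS,FAS\}$. There are numbers $\tilde\kappa_{A,k}$, defined for those $1\le k<m$ with $\sigma_k>0$, such that*

$$\Big|N(V_{MR}-V_A)-\sum_k(1-\tilde\kappa_{A,k})\sigma_k^2\Big|\le C\sqrt u\,\sigma^2.\tag{9}$$

*They have the following properties.*

*(a) For MS and FAS, $|\tilde\kappa_{A,k}-\kappa_A(\gamma_k)|\le C\sqrt u$.*

*(b) If $d_k=\operatorname{dist}(1/\gamma_k,\mathbb Z)>0$, then $|\tilde\kappa_{RMS,k}-\kappa_{RMS}(\gamma_k)|\le C\sqrt u/d_k$.*

*(c) If $1/\gamma_k\in\{2,3,\dots\}$, then $c\gamma_k\le\tilde\kappa_{RMS,k}\le(1-c)\gamma_k$ for $N\ge N_1$. Here $c>0$ and $N_1$ depend only on $\gamma_1,\dots,\gamma_m$.*

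The error in (9) is proportional to $\sigma^2$. This is why the thresholds below do not deteriorate as $\sigma\to0$.

## 4 Comparison of Variances

Theorem 1 is the main result, and Theorem 2 shows that its threshold has the optimal order. Theorem 3 treats the remaining comparisons in (1).

**Theorem 1:** *If $N\ge8m/p$, then*

$$V_{MR}-V_{FAS}\ \ge\ \frac13\max\Big\{\frac{\sigma^2}{N},\ p\,(V_{MR}-V_*)\Big\}.\tag{10}$$

*The same holds for RMS with $1/9$ in place of $1/3$. In particular $V_{FAS}\le V_{MR}$ and $V_{RMS}\le V_{MR}$, with equality if and only if $\sigma=0$.*

**Theorem 2:** *For every $0<p\le1/8$ and $m\ge24$ there are a diffusion and $m$ levels with $\min_k\gamma_k=p$ such that $V_{FAS}>V_{MR}$ whenever $2\le N\le m/(12p)$.*

**Theorem 3:** *Suppose that $\sigma>0$ and that $\gamma_k<1$ for $k<m$.*

*(i) There is $N_0$, depending only on $\gamma_1,\dots,\gamma_m$, such that for $N\ge N_0$ both $V_{RMS}$ and $V_{MS}$ lie strictly between $V_{FAS}$ and $V_{MR}$, with $V_{FAS}$ the smallest. If moreover $\gamma_k\le1/2$ for $k<m$, then for $N\ge N_0$*

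$$V_{FAS}<V_{RMS}<V_{MS}<V_{MR}.\tag{11}$$

*(ii) Let $\gamma_k\le1/2$ for $k<m$. Then $V_{FAS}<V_{MS}$ for $N\ge CB^3m/p$, and $V_{MS}<V_{MR}$ for $N\ge CB^3m/p^3$. If $d=\min_{k<m}\operatorname{dist}(1/\gamma_k,\mathbb Z)>0$, then (11) holds for $N\ge CB^3m/(p^3d^6)$.*

**Proof of Theorem 1:** Put $J=1+V_*=\sum_Iw(I)$, $\lambda=(1-a)^{-m}$, $X=V_{MR}-V_*$ and

$$G=\sum_{k=1}^{m-1}\ \sum_{I\subset(k+1,m]}w_{k+1,m}(I)\,(c_k^I)_+ .$$

We bound both the positive and the negative part of (7) in terms of $G$.

Keeping only the terms with $I=\emptyset$ gives

$$\sigma^2\le\lambda G.\tag{12}$$

By (6), $t(I)-1=\sum_{k\in I}c_k^{I\cap(k,m]}$. Insert this in $X=\sum_Iw(I)(t(I)-1)$ and sum over the part of $I$ below $k$:

$$X=\sum_{k=1}^m b_k\prod_{j<k}(1-a+b_j)\sum_{I\subset(k,m]}w_{k,m}(I)\,c_k^I\ \le\ bJG.\tag{13}$$

The inequality uses $1-a+b_j\ge1$, $c_m^\emptyset=0$, and $c_k^I=0$ for $k+1\in I$. Since $\sum_{I\ni j}w(I)\le bJ$, (12) and (13) give

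$$\mathcal E:=\sum_Iw(I)e(I)\le X+bJ\sigma^2\le bJ(1+\lambda)G.\tag{14}$$

Because $N\ge16$, (2) gives $\eta a\le a-\theta_k\le a$, with $\eta=4/5$ for FAS and $\eta=1/2$ for RMS. Split each $\Lambda_k^I$ in (7) into its positive and negative parts. By the lower bound in Proposition 3, the positive parts contribute at least $\eta aG/\lambda$.

For fixed $k$, the upper bound in Proposition 3 and Proposition 4 show that the negative parts subtract at most

$$a(1-a)^{-k}\sum_{I'\subset(0,k]}\ \sum_{I\subset(k+1,m]}w_{0,k}(I')\,w_{k+1,m}(I)\,e(I'\cup I)\le a(1-a)^{-k-1}\mathcal E\le a\lambda\mathcal E .$$

Here we used $e\ge0$ and $(1-a)w_{0,k}(I')w_{k+1,m}(I)=w(I'\cup I)$. Summing over $k$ and applying (14) yields

$$V_{MR}-V_A\ge aG\Big[\frac\eta\lambda-mb\,J\lambda(1+\lambda)\Big].\tag{15}$$

Now $mb\le1/8$ and $a\le1/16$, so

$$J\lambda=\prod_k\Big(1+\frac{b_k}{1-a}\Big)\le e^{2/15}<\frac87 .$$

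Thus $J$ and $\lambda$ both lie in $[1,8/7]$, and the bracket in (15) is at least $7\eta/8-15/49>0$. By (12) and (13), $aG\ge\frac78\max\{\sigma^2/N,\,pX\}$. Finally, $\frac78(7\eta/8-15/49)$ exceeds $1/3$ for $\eta=4/5$ and exceeds $1/9$ for $\eta=1/2$. Equality of the variances for $\sigma=0$ was shown in Section 2.2. **Q.E.D.**

Theorem 2 is proved in Section 5.2.

**Proof of Theorem 3:** The functions in the table satisfy

$$\kappa_{MR}(s)-\kappa_{MS}(s)=s,\qquad\kappa_{MS}(s)-\kappa_{RMS}(s)=s(\lfloor1/s\rfloor-1),\qquad\kappa_{RMS}(s)-\kappa_{FAS}(s)=s\{1/s\}^2 .$$

The middle gap is at least $1/3$ for $s\le1/2$ and is zero for $s>1/2$.

Under the assumptions of (ii), the three gaps at $s=\gamma_k$, $k<m$, are at least $p$, $1/3$ and $pd^2$. By Proposition 5, $N$ times the difference of two variances equals the sum of the corresponding gaps, weighted by $\sigma_k^2$, up to an error $C\sqrt u\,\sigma^2$. The error is $C\sqrt u\,\sigma^2/d$ if RMS is involved. Requiring the error to be smaller than the gap gives (ii).

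For (i), the bound $B\le1/\gamma$ shows that $u\to0$ as $N\to\infty$, uniformly over processes with the given level probabilities. Consider a level $k<m$ with $\sigma_k>0$. If $1/\gamma_k$ is not an integer, apply Proposition 5(a,b) and the gaps above. If it is an integer, apply Proposition 5(a,c), with $\kappa_{FAS}(\gamma_k)=0$ and $\kappa_{MS}(\gamma_k)=1-\gamma_k\ge\gamma_k$.

In both cases, for large $N$, the numbers $\tilde\kappa_{RMS,k}$ and $\tilde\kappa_{MS,k}$ lie in $[\tilde\kappa_{FAS,k}+c',\,1-c']$. If $\gamma_k\le1/2$, also $\tilde\kappa_{MS,k}-\tilde\kappa_{RMS,k}\ge c'$. Here $c'>0$ and the required $N$ depend only on $\gamma_1,\dots,\gamma_m$. Now (9) gives (i). **Q.E.D.**

## 5 Examples

### 5.1 A Diffusion with Decoys

At time 0 a particle is either *good* or a *decoy*, with odds $\omega$ of being a decoy. A good particle passes level $k$ with probability $q_k$. A decoy passes levels $1,\dots,m-1$ surely and fails at level $m$.

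This model is realized by the diffusion $x_t=(t,y^0,y_t^1,\dots,y_t^m)$ with $T=m+1$. The coordinate $y^0$ is constant in time, equal to 1 for good particles and 0 for decoys. For $k\ge1$, let $y_t^k=\int_0^t\alpha_k\,d\beta$, where $\beta$ is a Brownian motion and $\alpha_k$ is smooth, supported in $(k-1,k)$, with $\int\alpha_k^2=1$. Let $\ell_j\in[-\infty,\infty)$ be exceeded by a standard normal variable with probability $q_j$. Take

$$D_k=\{t\ge k,\ y^0=1,\ y^j\ge\ell_j\text{ for }1\le j\le k\}\ \cup\ \{t\ge k,\ y^0=0\},$$

omitting the second set for $k=m$.

Let $U_k$ and $U_k'$ be the $\mu_k$-masses of the good particles and of the decoys, both divided by the expected good mass. Put

$$x_k=\mathbb E\{U_k^2\},\qquad y_k=\mathbb E\{U_kU_k'\},\qquad z_k=\mathbb E\{\theta_kU_kU_k'\},\qquad c_k=\frac{1-q_k}{Nq_k}.$$

Then $x_0=1$, $y_0=\omega$, $z_0=a\omega$ and $V_A=x_m-1$. Proposition 1 gives

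$$x_k=(1+c_k)x_{k-1}+c_ky_{k-1}+z_{k-1}\quad(k\le m),\qquad y_k=\frac{y_{k-1}-z_{k-1}}{q_k}\quad(k<m).\tag{16}$$

Resampling noise $z$ therefore raises $x$ immediately, but it lowers $y$, which enters all later steps.

Take $N=2$, $m=3$, $\omega=1$ and $(q_1,q_2,q_3)=(1,\frac12,\frac19)$. For $N=2$ the rules FAS, RMS and MS coincide, with $z_1=z_2=0$. For them, (16) gives $(x_2,y_2)=(\frac52,1)$ and $x_3=\frac{33}2$. For MR it gives $(x_2,y_2)=(\frac{11}4,\frac12)$ and $x_3=16$. Hence

$$V_{FAS}=V_{RMS}=V_{MS}=15.5>15=V_{MR},$$

which contradicts (1).

### 5.2 Optimality of the Threshold

**Proof of Theorem 2:** Put $q=2p\le1/4$, $L=\lceil m/2\rceil+1$ and $n=m-L-1=\lfloor m/2\rfloor-2$. Take $q_k=1$ for $k\le L$, $q_k=q$ for $k>L$, and $\omega=q^n$. The decoy odds at level $m-1$ equal 1. So $\gamma_m=p$, and $\gamma_k\ge q$ for $k<m$.

Let $c=(1-q)/(Nq)$ and $\zeta=(1-a)^{L-1}$. Since $a(L-1)\ge3q$, we have $\zeta\le e^{-3q}\le1-2q$. Consequently

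$$1-\frac\zeta{1-q}\ge\frac{1-\zeta}2.\tag{17}$$

By (16),

$$x_m=(1+c)^{n+1}x_L+\sum_{i=0}^n(1+c)^{n-i}(cy_{L+i}+z_{L+i}).\tag{18}$$

Under MR, $z_k=ay_k$. Under FAS, $z_k=0$ for $1\le k\le L$, and $0\le z_k\le ay_k/3$ afterwards by (2). With $\omega'=\omega(1-a)$ it follows that

$$x_L^{MR}-x_L^{FAS}=\omega'(1-\zeta),\qquad y_{L+i}^{MR}=\omega'\zeta\Big(\frac{1-a}q\Big)^i,\qquad y_{L+i}^{FAS}\ge\omega'\Big(\frac{1-a/3}q\Big)^i .$$

Since $c+a=c/(1-q)$, (17) shows that each term of the sum in (18) is larger under FAS. Keeping only $i=n$,

$$V_{FAS}-V_{MR}\ge\omega'(1-\zeta)\Big[\frac c2\Big(\frac{1-a/3}q\Big)^n-(1+c)^{n+1}\Big].$$

We have $q(1+c)=q+(1-q)a\le5/8$, $1-a/3\ge5/6$ and $1/c\le2m/9$. So the bracket is positive if $(4/3)^n>2+4m/9$. This holds for $m=24$ and $m=25$, where $n=10$, and it is preserved when $m$ increases by 2. **Q.E.D.**

### 5.3 Geometric Brownian Motion

The example of Ma and Blom (2022) has $m=10$, $p\approx0.1$ and $N=1000$. So (10) applies to it, for the process without time discretization.

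In this example the entrance state is determined by $\tau_k$, and each $Q_k$ preserves nonnegative nonincreasing functions of the entrance time. All $f_k^I$ and $g_k^I$ are therefore such functions, and $\Lambda_k^I\ge0$. By (7), FAS, RMS and MS here have no larger variance than MR for every $N$.

## 6 Conclusion

The ordering of the four splitting rules over one level does not extend to the final estimator for every number of particles. FAS and RMS do dominate MR for every process once $N\ge8m/p$, and for FAS this order cannot be lowered. When the level probabilities before the last are less than 1, FAS is the best of the four rules beyond a threshold that depends only on the level probabilities.

We do not claim that the thresholds in Theorem 3 are optimal. We have also not compared RMS with MS when some $\gamma_k$, $k<m$, exceeds $1/2$.

## Appendix A. Derivations

### Proof of Proposition 1

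Let $k\ge2$, condition on $\mathcal F_{k-1}$, and write $S=S_{k-1}\ge1$. The measure $\mu$ has $S$ atoms of mass $W/S$. Exchangeability and $\sum_iK^i=N$ give

$$\mathbb E K^i=\frac NS,\qquad\mathbb E\{K^iK^{i'}\}=(1-\theta_{k-1})\frac{N^2}{S^2}\quad(i\ne i').\tag{19}$$

Hence $\bar\mu=(W/N)\sum_iK^i\delta_{\tilde\xi^i_{k-1}}$ has mean $\mu$, and $\operatorname{Cov}\{\bar\mu(f),\bar\mu(g)\}=\theta_{k-1}C_\mu(f,g)$. For $k=1$ the same holds for the initial empirical measure, with $\theta_0=a$.

Given $\bar\mu$, the particles move independently. So $\mu_k(f)$ has mean $\bar\mu(Qf)$, and its covariance with $\mu_k(g)$ is $b_kW\bar\mu Q(fg)-aW\bar\mu(Qf\,Qg)$. The law of total covariance gives (3). Adding the product of the means gives (4) for $F=f\otimes g$, and a monotone class argument extends it to all $F$. **Q.E.D.**

### Proof of Proposition 2

Backward induction gives

$$F_k:=T_{k+1}\cdots T_m1=\sum_{I\subset(k,m]}w_{k,m}(I)\,f_k^I\otimes g_k^I .$$

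Under MR the last term of (4) vanishes, so $1+V_{MR}=\pi_0^{\otimes2}(F_0)$. This is the first identity.

For $I\subset(k+1,m]$ we have $Q_{k+1}f_{k+1}^I=f_k^I$ and $Q_{k+1}g_{k+1}^I=g_k^I$. By (4), the difference $\mathbb E_A\mu_k^{\otimes2}(F_k)-\mathbb E_A\mu_{k+1}^{\otimes2}(F_{k+1})$ is therefore the $k$-th term of (7). It is zero for $k=0$. Summing over $k$ proves (7). **Q.E.D.**

### Proof of Proposition 3

Let $\mu_k^{\ne}$ be the part of $\mu_k^{\otimes2}$ carried by pairs of distinct particles. Then $\mathbb E\mu_1^{\ne}=(1-a)\pi_1^{\otimes2}$. For $k\ge2$, keep only pairs with distinct parents and use (19):

$$\mathbb E\{\mu_k^{\ne}(F)\mid\mathcal F_{k-1}\}\ge(1-a)\,\mu_{k-1}^{\ne}(Q_k^{\otimes2}F).$$

Iteration gives the lower bound.

For $F\ge0$, the right side of (4) is at most $\mu^{\otimes2}(T_kF)+a\mu^{\otimes2}(\hat F)\le(1-a)^{-1}\mu^{\otimes2}(T_kF)$. Iteration bounds $\mathbb E\mu_k^{\otimes2}(F)$ by $(1-a)^{-k}\pi_0^{\otimes2}(T_1\cdots T_kF)$. Expand this product, and let $I'$ be the set of levels $j$ at which the second term of $T_j$ is chosen. The corresponding term is $w_{0,k}(I')\nu_k^{I'}(F)$. **Q.E.D.**

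### Proof of Proposition 4

Let $\mathbb E^*$ denote expectation for the Markov chain $(X_0,\dots,X_m)$ with law $\pi_0(dx_0)Q_1(x_0,dx_1)\cdots Q_m(x_{m-1},dx_m)$. This is the chain of entrance states conditioned on final success. The law of $X_j$ is $h_j\pi_j$, and $\mathbb E^*\{v(X_l)\mid X_j\}=Q_{j,l}(h_lv)/h_j$ for $j\le l$. Under $\mathbb E^*$, each function is evaluated at the state of its own level.

Put $H_j=\mathbb E^*\log h_j$. Jensen's inequality and $\log h\le h-1$ give $0\le H_j\le\sigma_j^2$. The logarithms below are integrable because $\gamma h_j\le\varphi_{j,l}\le1/\gamma$.

Since $\mathbb E^*\{1/h_l\mid X_j\}\le\varphi_{j,l}/h_j$, we have $\mathbb E^*\{h_j/(\varphi_{j,l}h_l)\}\le1$. Jensen's inequality gives the following form of the data processing inequality:

$$\mathbb E^*\log\varphi_{j,l}\ge H_j-H_l\ge H_j-\sigma_l^2\qquad(1\le j\le l\le m).\tag{20}$$

Write $f=f_k^I$, $g=g_k^I$ and $\rho=\sqrt{fg}$. Because $\rho(x)^2+\rho(y)^2\ge2\rho(x)\rho(y)$,

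$$-\Lambda_k^I(x,y)\le\tfrac12\big(f(x)g(y)+f(y)g(x)\big)-\rho(x)\rho(y).$$

The right side is nonnegative, so it also bounds $(\Lambda_k^I)_-$. By symmetry and (8),

$$\nu_k^{I'}\big((\Lambda_k^I)_-\big)\le t(I'\cup I)-\nu_k^{I'}(\rho\otimes\rho).\tag{21}$$

It remains to bound the last term from below. Write $I=\{j_1<\dots<j_n\}$ and $j_{n+1}=m+1$. The recursion for $g$ gives

$$\frac g{h_k}=\mathbb E^*\Big\{\prod_{i=1}^n\varphi_{j_i,\,j_{i+1}-1}\ \Big|\ X_k\Big\}.$$

Apply Jensen's inequality and (20) to this product, and apply (20) to $f=\varphi_{k,j_1-1}$. Since $\sigma_m=0$,

$$2\,\mathbb E^*\log\frac\rho{h_k}=\mathbb E^*\log\frac f{h_k}+\mathbb E^*\log\frac g{h_k}\ge-\sum_{j\in I}\sigma_{j-1}^2.\tag{22}$$

Suppose that $I'\ne\emptyset$, and let $l=\max I'$. Restricting the integrals to the sets where $h_l$ and $h_k$ are positive, and using Jensen's inequality twice,

$$\nu_k^{I'}(\rho\otimes\rho)\ge\mathbb E^*\Big\{Y_{I'}\,h_l\ \mathbb E^*\{\rho/h_k\mid X_l\}^2\Big\}\ge\exp\Big(\mathbb E^*\log Y_{I'}+H_l+2\,\mathbb E^*\log\frac\rho{h_k}\Big).$$

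By (20), $\mathbb E^*\log Y_{I'}\ge-\sum_{j\in I',\,j\ge2}\sigma_{j-1}^2$. If $I'=\emptyset$, we have instead $\pi_k(\rho)^2\ge\exp(2\,\mathbb E^*\log(\rho/h_k))$.

In both cases, (22) and $e^{-x}\ge1-x$ give

$$\nu_k^{I'}(\rho\otimes\rho)\ge1-\sum_{j\in I'\cup I,\ j\ge2}\sigma_{j-1}^2 .$$

Substitution in (21) completes the proof. **Q.E.D.**

### Proof of Proposition 5

For $v\ge0$ we have $\nu_k^{I'}(1\otimes v)\le B^{|I'|}\pi_k(v)$. So Proposition 3 gives

$$\mathbb E\{W_k\mu_k(v)\}\le\Big(1+\frac{Bb}{1-a}\Big)^m\pi_k(v)\le2\pi_k(v).\tag{23}$$

Let $\|\cdot\|$ be the $L^2(\pi_j)$ norm at the relevant level $j$. By Cauchy–Schwarz, $\|Q_{j,l}v\|\le\sqrt B\|v\|$ for $j\ge1$.

*Step 1: the terms of (7) with $I\ne\emptyset$.* From $\varphi_{j,l}=h_j-Q_{j,l}(h_l-1)$ we get $\|\varphi_{j,l}-1\|\le\sqrt B(\sigma_j+\sigma_l)$. With $j=\min I$ and $I^-=I\setminus\{j\}$,

$$g_k^I-h_k=Q_{k,j}\Big(f_j^{I^-}(g_j^{I^-}-h_j)+h_j(f_j^{I^-}-1)\Big).$$

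Let $n=|I|\ge1$ and $\Sigma=\sigma_k+\sum_{j\in I}(\sigma_{j-1}+\sigma_j)$. Iterating the last identity gives $\|g_k^I-1\|\le B^{2n}\Sigma$. Also $\|f_k^I-1\|\le B^n\Sigma$. Cauchy–Schwarz, (23) and $2n+1\le3^n$ then yield

$$\mathbb E\,|C_{\mu_k}(f_k^I,g_k^I)|\le2(3B^3)^n\Big(\sigma_k^2+\sum_{j\in I}(\sigma_{j-1}^2+\sigma_j^2)\Big).$$

Since $w_{k+1,m}(I)\le b^n$, the total contribution of these terms to $N(V_{MR}-V_A)$ is at most $2(e^{3u}-1+6ue^{3u})\sigma^2\le Cu\sigma^2$ in absolute value.

*Step 2: the terms with $I=\emptyset$.* Their weights are $1+O(u)$. With $v_k=(h_k-1)^2$,

$$C_{\mu_k}(h_k,h_k)=W_k\mu_k(v_k)-\mu_k(h_k-1)^2 .$$

Apply (5) and (23) to the increments of the mean-zero martingale $\mu_j(Q_{j,k}(h_k-1))$, $j\le k$. This gives $\mathbb E\{\mu_k(h_k-1)^2\}\le2mbB\sigma_k^2\le2u\sigma_k^2$.

Levels with $\sigma_k=0$ contribute nothing. For $\sigma_k>0$, let $\tilde P$ be the law with density $\mu_k(v_k)/\sigma_k^2$, and define

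$$\tilde\kappa_{A,k}=\tilde{\mathbb E}\{W_k\,\kappa_A(\bar\gamma_k)\}.$$

The remaining contribution of level $k$ is $\sigma_k^2\,\tilde{\mathbb E}\{W_k(1-N\theta_k)\}$. So (9) follows once we show

$$\tilde{\mathbb E}(W_l-1)^2\le16u\qquad(l\le k).\tag{24}$$

*Step 3: proof of (24).* Under $\tilde P$, the conditional law of cycle $j\le k$ is the ordinary law tilted by $\mu_j(Q_{j,k}v_k)$, which is a sum over the $N$ particles. It is therefore a mixture of ordinary laws conditioned on the parent and the final state of one particle.

For MS and RMS, and in the first cycle, this conditioning does not affect the other particles. For FAS it matters only if the distinguished particle is a residual draw, with parent $i$ say. The other residual draws then form a uniform sample avoiding $i$. Such a sample is obtained from an ordinary residual sample by deleting $i$ if it is present, and deleting a uniformly chosen member otherwise. Thus in every case a tilted cycle can be generated as an ordinary cycle followed by the replacement of one particle.

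Consequently, under $\tilde P$,

$$\mu_j(v)-\mu_{j-1}(Q_jv)=\Delta_j(v)+R_j(v).\tag{25}$$

Here $\Delta_j(v)$ is the increment of the ordinary cycle, which is a martingale difference with conditional variance given by (3). Both terms are linear in $v$, and $|R_j(v)|\le bW_{j-1}\sup v$ for $v\ge0$.

Take $v=\varphi_{j,l}$ and sum over $j\le l$. By (5), the conditional variance of $\Delta_j$ is at most $bB^2W_{j-1}^2$. Hence, in $L^2(\tilde P)$,

$$\|W_l-1\|_2\le\big(B\sqrt{mb}+Bmb\big)\max_{j<l}\|W_j\|_2\le2\sqrt u\,\max_{j<l}\|W_j\|_2 .$$

Since $2\sqrt u\le1/2$, induction gives $\|W_l\|_2\le2$ and (24).

*Step 4: parts (a) and (b).* Put $d=1$ for MS and FAS, and $d=d_k$ for RMS. We claim that for $0<s\le1$,

$$|\kappa_A(s)-\kappa_A(\gamma_k)|\le\frac2d\min\{1,|s/\gamma_k-1|\}.\tag{26}$$

This is immediate for MS. For FAS it holds because $\{x\}(1-\{x\})$ is 1-Lipschitz and at most $1/4$. For RMS, if $\lfloor1/s\rfloor=\lfloor1/\gamma_k\rfloor$, the left side is at most $|s/\gamma_k-1|$. Otherwise $sd\le|s/\gamma_k-1|$, and the left side is at most $s+|s-\gamma_k|$. Together with $0\le\kappa_A\le1$, this proves (26).

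Now $\bar\gamma_k/\gamma_k=W_k/W_{k-1}$. Considering the cases $W_k\le2W_{k-1}$ and $W_k>2W_{k-1}$ shows that

$$W_k\min\{1,|W_k/W_{k-1}-1|\}\le2|W_k-W_{k-1}| .$$

Parts (a) and (b) follow from (24) and (26).

*Step 5: part (c).* In this step all constants and error terms depend only on $\gamma_1,\dots,\gamma_m$ and on bounds for the test functions. Recall that $W_j\le1/\gamma$.

Under RMS, $\Delta_j(v)$ is conditionally a sum of $N$ independent centred variables of size $O(1/N)$. So its $L^4(\tilde P)$ norm is $O(N^{-1/2})$. By (25), the same holds for $\mu_j(v)-\pi_j(v)$.

Let $Z=W_k-W_{k-1}$, which has the sign of $\bar\gamma_k-\gamma_k$. Put $\psi_k=1$ and $\psi_j=\varphi_{j,k}-\varphi_{j,k-1}$ for $j<k$. Then $Z=\sum_{j\le k}\Delta_j(\psi_j)+O(1/N)$. Thus $\tilde{\mathbb E}Z=O(1/N)$ and $\tilde{\mathbb E}Z^4=O(N^{-2})$. By (3), dropping its nonnegative last term for $j\ge2$,

$$N\,\tilde{\mathbb E}Z^2\ge\sum_{j=1}^k\frac{\pi_j(\psi_j^2)}{\gamma_j}-\sum_{j=2}^k\pi_{j-1}\big((Q_j\psi_j)^2\big)-\pi_1(\psi_1)^2-o(1)\ge\frac1{\gamma_k}-1-o(1).$$

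The last inequality uses $Q_j\psi_j=\psi_{j-1}$ and $\pi_j(\psi_j)=0$ for $j<k$, together with $Q_k\psi_k=1+\psi_{k-1}$.

By Hölder's inequality, $\tilde{\mathbb E}|Z|\ge(\tilde{\mathbb E}Z^2)^{3/2}/(\tilde{\mathbb E}Z^4)^{1/2}$. So $\tilde{\mathbb E}Z_+$ and $\tilde{\mathbb E}Z_-$ are both at least a constant times $N^{-1/2}$ for large $N$. Hence the two probabilities $\tilde P(\pm Z>0)\ge(\tilde{\mathbb E}Z_\pm)^2/\tilde{\mathbb E}Z^2$ are bounded away from zero.

Since $1/\gamma_k$ is an integer, $\kappa_{RMS}(s)-\gamma_k1_{\{s>\gamma_k\}}\to0$ as $s\to\gamma_k$. By (24), $\tilde\kappa_{RMS,k}=\gamma_k\tilde P(Z>0)+o(1)$, which proves (c). **Q.E.D.**
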